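# A Short Proof of the Competitive Ratio of Online Privacy Budgeting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Xiang, Zhou and Peng assign private datablocks to online queries by a threshold rule. Their main theorem gives its competitive ratio as $\alpha=1+\ln(U/L)$ when queries are small and their significance-to-cost ratios lie in $[L,U]$. We give a short proof in the model that their analysis uses: every query is offered to every available block, comparisons are exact, and the offline optimum also pays the comparison cost. The proof cuts all significance values at a single level. The algorithm collects everything above the cut, and one integral settles the part below it. If a query costs at most a $\delta$ fraction of a budget, the resulting bound is $\alpha e^{2\alpha\delta}$, and no online algorithm does better than $\alpha$. We also show that the statement is false if any one of the three modeling conventions is dropped.**

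***Index Terms*—Differential privacy, online algorithm, online knapsack, competitive ratio**

## I. Introduction

A machine learning platform that trains on private data can use each datablock only until its privacy budget is spent. Queries arrive one at a time, so the platform must decide whether to serve a query without knowing whether a better one will follow. Li et al. [1] let each block raise its admission threshold as its budget shrinks. Their main theorem [1, Thm. 4] states that this rule has competitive ratio $\alpha=1+\ln(U/L)$, and they add that no online rule does better.

The published proofs of this ratio that we know compare the online and offline solution sets, identify worst-case inputs, or maintain a dual solution. None of these steps is needed. Consider a block with unit budget and infinitesimal queries that rejects at least one query, and let $\tau$ be its final threshold. Cut the significance of every query at $\tau$ per unit of cost. Any query that rises above the cut was served, so the algorithm collects everything above it. Below the cut, the optimum collects at most $\tau$. The algorithm collects at least the area under the threshold curve, which is $\tau/\alpha$. Section V gives this argument for queries of finite size.

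One qualification is necessary. Read literally, with arbitrary access limits and Laplace noise, [1, Thm. 4] is false. Its proof implicitly assumes that every query reaches every available block, that comparisons are exact, and that the offline optimum pays the comparison cost. We make these conventions explicit and prove the whole theorem under them.

We contribute three things, all for queries of relative cost at most $\delta$ and ratios in $[L,U]$. First, under the conventions, we prove the bound $\alpha e^{2\alpha\delta}$ for any number of blocks, budgets and arrival times, and we include the matching lower bound $\alpha$. Second, we use the same cut to relax the conventions. Bounded noise and uncharged comparisons cost explicit factors, and an access limit of one block per query costs nothing when significance does not depend on the block. Third, we give a counterexample for each convention.

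## II. Related Work

### A. Privacy Budgeting for Growing Databases

Sage [2] accounts for privacy loss block by block. Li et al. [1] add the objective of maximizing significance and adopt the online knapsack threshold of Zhou, Chakrabarty and Lukose [3]. The threshold function and the optimal ratio $\alpha$ for online knapsack are due to [3]. We do not treat the privacy guarantee of [1] or its separate algorithm for large queries.

### B. Analyses of the Threshold Rule

The original proof [3], followed in [1] and adapted in [4], separates the items common to the online and offline solutions and then transforms a quotient of partial sums. Zeynali et al. [5] describe a worst-case input for each final load. Primal-dual proofs [6], [7], [8] give each item a dual variable and compare the primal and dual objectives. Sun et al. [9] use the area identity (3) below to analyze a different algorithm, which posts one random price. They also treat finite supply with a retuned threshold.

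The primal-dual proof is the closest to ours, and both rest on the same properties of the threshold. It measures each query's surplus against the threshold at that query's arrival, and charges this surplus to the algorithm's gain. We measure all surplus against one final level. The surplus is then the same term in the bounds for the algorithm and the optimum, and it never has to be estimated.

The ingredients are not new. Splitting values at a threshold is the device behind Samuel-Cahn's prophet inequality [10], and our bound on the optimum is the Lagrangian knapsack bound at one price. Our contribution is the resulting simplification, which we have not found in the literature on this rule. The lower bound is the standard rising-price argument [3], [9], [11], included for completeness.

## III. Preliminaries

### A. Online Algorithms

For an input $\sigma$, let $OPT(\sigma)$ be the offline optimum and $ALG(\sigma)$ the value obtained online. The competitive ratio is
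$$CR=\sup_\sigma \frac{OPT(\sigma)}{\mathbb E[ALG(\sigma)]},$$
where the expectation is over the algorithm's randomness.

### B. The Threshold Function

Fix $0<L\le U$ and $\delta>0$. Put $\alpha=1+\ln(U/L)$, $z_0=1/\alpha$ and $\kappa=e^{\alpha\delta}$. The threshold of [1], [3], extended to all $z\ge 0$, is
$$T(z)=L\max\{1,e^{\alpha z-1}\}.\tag{1}$$
It is nondecreasing, equals $L$ on $[0,z_0]$, and has $T(1)=U$. Directly from (1),
$$T(z+\delta)\le\kappa\,T(z),\tag{2}$$
and for $Z\ge z_0$,
$$\int_0^Z T(z)\,dz=\frac L\alpha+\frac{T(Z)-L}{\alpha}=\frac{T(Z)}{\alpha}.\tag{3}$$

## IV. Model and Formulation

### A. Problem Formulation

Finitely many blocks $D_i$ and queries $Q_j$ arrive in an arbitrary order. Block $D_i$ has budget $B_i$. Query $Q_j$ has privacy cost $\epsilon_j>0$ and may access at most $c_j$ blocks. A private comparison costs $\epsilon_0$, so the *total cost* of $Q_j$ is $w_j=\epsilon_j+\epsilon_0$. Serving $Q_j$ from $D_i$ yields significance $p_{ij}$, and we call $p_{ij}/w_j$ the *ratio* of the query on that block.

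The offline problem is
$$OPT=\max_{x_{ij}\in\{0,1\}}\sum_{i,j}p_{ij}x_{ij}\quad\text{s.t.}\quad\sum_j w_jx_{ij}\le B_i,\qquad\sum_i x_{ij}\le c_j,\tag{4}$$
with $x_{ij}=0$ if $D_i$ arrives after $Q_j$. The two assumptions of [1] are in force throughout.

**Assumption 1.** *For all $i,j$, $w_j\le\delta B_i$.*

**Assumption 2.** *For all $i,j$, $L\le p_{ij}/w_j\le U$.*

The requirement in [1] that costs be much smaller than budgets is the limit $\delta\to0$.

### B. The Online Budgeting Algorithm

The *load* $z$ of a block is the fraction of its budget already spent, initially $0$. When $Q_j$ is offered to $D_i$, the block acts as follows [1, Alg. 1].

1. If $z<z_0$, it serves $Q_j$ and adds $\epsilon_j/B_i$ to $z$.
2. Otherwise, it serves $Q_j$ exactly when $p_{ij}/w_j+\nu>T(z)$ and $w_j<(1-z)B_i$. In that case it adds $w_j/B_i$ to $z$.

Here $\nu$ is a fresh difference of independent Laplace variables with scales $4/\epsilon_0$ and $2/\epsilon_0$. A block with $z\ge1$ rejects everything, so retired blocks need no separate treatment. Budgets are respected whenever $\delta\le1-z_0$.

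*Online Budgeting* [1, Alg. 2] offers each query to the available blocks in uniformly random order. It stops when $c_j$ blocks have served the query, when the model passes validation after a service, or when no block remains.

The analysis in [1, Eqs. (10)–(11)] relies on three conventions.

- **(C1) Full scan.** Each query is offered to every block that has arrived. Neither $c_j$ nor validation ends the scan early.
- **(C2) Exact comparisons.** The noise is $\nu=0$.
- **(C3) Common costs.** The offline solution pays the total cost $w_j$, as in (4).

## V. The Competitive Ratio

### A. The Upper Bound

**Theorem 1.** *Under Assumptions 1, 2 and (C1)–(C3), Online Budgeting satisfies $OPT\le\alpha e^{2\alpha\delta}\,ALG$ on every input.*

*Proof.* Dropping the access limits can only increase $OPT$, and it separates (4) into one problem per block. By (C1) it therefore suffices to treat one block and the queries that follow its arrival. Divide costs and significances by its budget, omit the index $i$, and let $Z$ be its final load.

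If the block rejects nothing, then $ALG\ge OPT$. Otherwise $Z\ge z_0$. Set
$$\tau=\kappa T(Z),\qquad \bar p_j=\min\{p_j,\tau w_j\},\qquad E=\sum_j(p_j-\bar p_j).$$

*Above the cut.* A query rejected at load $z$ either failed the comparison or did not fit. In the second case $z+\delta\ge1$, so $T(z+\delta)\ge U$. In both cases its ratio is at most $T(z+\delta)\le\tau$. Hence only served queries contribute to $E$, and the algorithm collects all of $E$.

*Below the cut.* A feasible solution has total cost at most $1$, so it collects at most $\tau$. A query served at load $z$ has $\bar p_j\ge T(z)w_j$. It moves the load across an interval of length at most $w_j$, on which $T\le\kappa T(z)$ by (2). These intervals tile $[0,Z]$, so (3) gives
$$\sum_{j\text{ served}}\bar p_j\ \ge\ \frac1\kappa\int_0^Z T(z)\,dz\ =\ \frac{\tau}{\alpha\kappa^2}.\tag{5}$$

Thus $OPT\le E+\tau$ and $ALG\ge E+\tau/(\alpha\kappa^2)$. Since $\alpha\kappa^2\ge1$, the theorem follows. □

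### B. Optimality

**Theorem 2.** *For every $\delta>0$, every online algorithm that respects the budgets has $CR\ge\alpha$ on inputs satisfying Assumptions 1, 2. This holds with a single block, for randomized algorithms, and even if the algorithm is charged only $\epsilon_j$ per service.*

*Proof.* Choose an integer $N\ge1/\delta$ and a number $w>(N+1)\epsilon_0$. Take one block with budget $B=Nw$ and queries of total cost $w$. Since $(N+1)(w-\epsilon_0)>B$, at most $N$ queries can be served.

Let $r=(U/L)^{1/n}$. For $0\le k\le n$, batch $k$ consists of $N$ queries of ratio $v_k=Lr^k$. The input $\sigma_k$ presents batches $0,\dots,k$ in order, so $OPT(\sigma_k)=Bv_k$.

Let $g_k$ be the expected fraction of batch $k$ that is served. It does not depend on whether later batches arrive. Hence $\mathbb E[ALG(\sigma_k)]=BV_k$, where $V_k=\sum_{l\le k}v_lg_l$, and so $V_k\ge v_k/CR$. Summation by parts gives
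$$1\ge\sum_{k=0}^n g_k=\frac{V_n}{v_n}+\sum_{k<n}V_k\Big(\frac1{v_k}-\frac1{v_{k+1}}\Big)\ge\frac{1+n(1-1/r)}{CR}.$$
As $n\to\infty$, the numerator tends to $\alpha$. □

**Corollary 1** ([1, Thm. 4], with its conventions stated). *Under Assumptions 1, 2 and (C1)–(C3), the competitive ratio of Online Budgeting tends to $1+\ln(U/L)$ as $\delta\to0$. No online algorithm that respects the budgets has a smaller ratio.*

*Proof.* If $L<U$ and $\delta\le1-z_0$, Theorems 1 and 2 give $\alpha\le CR\le\alpha e^{2\alpha\delta}$. If $L=U$, Theorem 1 still applies, and an input with one block and one query gives $CR\ge1=\alpha$. The last sentence is Theorem 2. □

## VI. Beyond the Conventions

The results of this section are not needed for Corollary 1. They show how the conventions can be relaxed and why none can simply be removed.

### A. Noise and Comparison Costs

Let $OPT^0$ be the optimum of (4) with $\epsilon_j$ in place of $w_j$, and put $\gamma=\max_j w_j/\epsilon_j$.

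**Proposition 1.** *Under Assumptions 1, 2 and (C1), let $0\le\eta<1$. On every run in which all noise terms satisfy $|\nu|\le\eta L$,*
$$OPT^0\le\gamma\,\frac{1+\eta}{1-\eta}\,\alpha e^{2\alpha\delta}\,ALG.$$
*For an input with $M$ block-query pairs, such a run has probability at least $1-2Me^{-\epsilon_0\eta L/6}$.*

*Proof.* Repeat the proof of Theorem 1 with $\tau=(1+\eta)\kappa T(Z)$. Since $|\nu|\le\eta T(z)$, rejected queries still have ratio at most $\tau$, and a query served at load $z$ has $\bar p_j\ge(1-\eta)T(z)w_j$. Below the cut, the algorithm therefore collects at least $(1-\eta)T(Z)/(\alpha\kappa)$. The offline solution has total cost at most $\gamma$, so it collects at most $\gamma\tau$. This proves the inequality.

If $|\nu|>\eta L$, then the first Laplace variable exceeds $2\eta L/3$ in absolute value or the second exceeds $\eta L/3$. Each event has probability $e^{-\epsilon_0\eta L/6}$. A union bound finishes the proof. □

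### B. Binding Access Limits

For a fixed pool of blocks, the next case is the online multiple knapsack problem, whose ratio $\alpha$ is known (see [8]). A cut that falls over time also covers a growing pool.

**Proposition 2.** *Suppose that $c_j=1$ and $p_{ij}=p_j$ for all $i,j$. Under Assumptions 1, 2, (C2) and (C3), every run satisfies $OPT\le\alpha e^{2\alpha\delta}\,ALG$.*

*Proof.* Let $\tau_j$ be the largest ratio of an unserved query among $Q_j,Q_{j+1},\dots$, or $0$ if there is none. This sequence is nonincreasing. Cut $p_j$ at $\tau_jw_j$. Unserved queries have nothing above the cut, and no solution serves a query twice. So the algorithm collects at least as much above the cut as the optimum does.

Below the cut, fix a block and normalize its budget to $1$. Let $Q_a$ be the first query after its arrival, ignoring the block if there is none, and put $t=\tau_a$. The optimum collects at most $t$ from this block, so we may assume $t>0$.

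Choose an unserved query $Q_b$ of ratio $t$ with $b\ge a$. Then $\tau_j=t$ for $a\le j\le b$. Our block rejected $Q_b$, say at load $Z$. As in Theorem 1, this gives $Z\ge z_0$ and $t\le\tau:=\kappa T(Z)$. Now
$$\min\{p_j,tw_j\}\ge\frac t\tau\min\{p_j,\tau w_j\}.$$
Applying (5) to the queries that this block served before $Q_b$ shows that it collects at least $t/(\alpha\kappa^2)$ below the cut. Summing over blocks proves the claim. □

### C. Counterexamples

Let $L<U$, so that $U/L>\alpha$. Each example satisfies Assumptions 1 and 2 for arbitrarily small $\delta\le1-z_0$, and violates only one convention.

**Without (C1).** Take $m$ unused blocks and one query with $c_1=1$. Its ratio is $U$ on one block and $L$ on the others. The first block tried serves it, so
$$\frac{OPT}{\mathbb E[ALG]}=\frac{U}{L+(U-L)/m}\longrightarrow\frac UL\qquad(m\to\infty).$$
No comparison is made and no budget is binding. This example therefore refutes the literal statement of [1, Thm. 4] however noise and costs are interpreted.

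**Without (C2).** Use the block and query costs from Theorem 2. Present $n$ queries of ratio $L$, then $N$ queries of ratio $U$. Each query that fits is served with probability at least $\Pr[\nu>U-L]>0$, whatever happened before, and rejections consume no budget. With probability tending to $1$ as $n\to\infty$, the block has no room left when the second group arrives. Thus $\limsup\mathbb E[ALG]\le LB$, while $OPT=UB$, and so $CR\ge U/L$.

**Without (C3).** Normalize the budget to $1$, and give all queries cost $\epsilon$ and total cost $\gamma\epsilon\le\delta$. Present queries of ratio $L$ until the load reaches $z_0$, then $\lfloor1/\epsilon\rfloor$ queries of ratio $U$. Then
$$ALG\le\gamma L(z_0+\delta)+U,\qquad OPT^0\ge\gamma U(1-\delta).$$
As $\gamma\to\infty$ and $\delta\to0$, the resulting lower bound on $OPT^0/ALG$ tends to $\alpha U/L>\alpha$.

## VII. Conclusion

With small queries, bounded ratios, full scans, exact comparisons and common costs, Online Budgeting has the optimal competitive ratio $1+\ln(U/L)$. The upper bound follows from one cut and one integral, with an explicit error for finite query sizes. The same cut handles bounded noise and, for block-independent significance, unit access limits. With arbitrary access limits or unbounded noise, the algorithm does not have this guarantee.
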